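# HOW LITTLE DOES IT TAKE TO CERTIFY ONE READING? ELEMENTARY PROOFS OF THE ARROW GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A written safety rule may translate into several cost functions. ARROW (Anonymous, 2027) tests whether all near-optimal policies under one of these costs also respect the others. Its main guarantee characterizes the tolerances for which this holds, shows that a certificate computed from logged transitions is sound, and bounds from below the data any certificate needs. We give a simpler proof of all three claims, for the same test and with the same constants. The characterization follows from one set identity. For soundness, subtracting two flow equations replaces both the Bellman-equation proof of the simulation lemma and the correspondence between flows and policies. The lower bound is one application of $\ln u\le u-1$. The proofs invoke no outside theorem on decision processes, duality, concentration or relative entropy.

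## 1 INTRODUCTION

**One reading of a rule can be enough.** An instruction to stop a machine that runs hot leaves open how hot and for how long. Each way of settling these points is a *reading*, and gives a constraint for reinforcement learning. Anonymous (2027), henceforth the ARROW paper, calls a reading sufficient if its feasible, near-optimal policies satisfy all competing readings. The central result of that paper has an exact half (its Theorem 4.1) and a statistical half (its Theorem 4.2). We prove both in full and keep their numbers.

**The existing proof passes through several general tools.** It reads a solution of the empirical linear program as the occupancy measure of a policy in the empirical model (Altman, 1999). It then compares that policy's value functions in two models by inverting a Bellman equation, a form of the simulation lemma (Kearns & Singh, 2002). Its lower bound combines data processing, the chain rule and monotonicity of binary relative entropy. This is also the shortest standard route to such bounds (Kaufmann et al., 2016; Garivier et al., 2019). We know of no other proof of the ARROW theorems.

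**Most of these tools can be dropped.** Our contributions are:

- **One identity for the exact test.** Two descriptions of the set of counterexamples give the threshold and the test. One chain of inclusions gives equality of values and of acceptable policies (Appendix B.1).
- **Soundness without value functions.** We compare an empirical flow directly with a true one by the triangle inequality. No policy is evaluated in the empirical model and no matrix is inverted (Appendix B.2).
- **A lower bound without data processing.** A payoff taking two values, determined by the procedure's verdict, yields the exact constant in one line (Appendix B.3).

The techniques have precedents, notably flow contraction (Fan & Ramadge, 2021) and testing with e-values (Ramdas & Wang, 2024). Appendix A credits them and compares the proofs.

## 2 PROBLEM FORMULATION

This section and the next restate the definitions of the ARROW paper. The budget $d\ge0$ is fixed and omitted from the notation. Suprema and maxima of empty sets are $-\infty$.

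### 2.1 THE LEARNING PROBLEM

**Returns and costs.** A Markov decision process has finite state and action sets $S$ and $A$, dynamics $P$, initial law $\mu_0$ and discount $\gamma\in(0,1)$. For $f:S\times A\to\mathbb R$ and a policy $\pi$ in a class $\Pi$, put

$$J_f(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t f(s_t,a_t).$$

The reward is $r\ge0$, and each of finitely many readings $\phi$ has a cost $c_\phi\ge0$.

**Acceptable policies.** For a set $C$ of readings and a tolerance $\varepsilon\ge0$, define

$$\Pi_C=\{\pi\in\Pi: J_{c_\phi}(\pi)\le d\ \text{ for all }\phi\in C\},\qquad V_C=\sup_{\Pi_C}J_r,$$

$$F^\varepsilon_C=\{\pi\in\Pi_C:J_r(\pi)\ge V_C-\varepsilon\}.$$

A subscript $\psi$ abbreviates $\{\psi\}$. The reading $\psi$ is *feasible* if $\Pi_\psi\ne\emptyset$.

### 2.2 SUFFICIENT READINGS

A feasible $\psi$, which need not belong to $C$, is *$\varepsilon$-sufficient for $C$* if $F^\varepsilon_\psi\subseteq\Pi_C$. A member of $F^\varepsilon_\psi\setminus\Pi_C$ is a *counterexample*. The *ambiguity margin* and the *sufficiency radius* are

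$$\Gamma=\max_{\phi\in C\setminus\{\psi\}}\ \sup_{F^\varepsilon_\psi}J_{c_\phi}-d,\qquad \varepsilon^\star=V_\psi-R,\quad\text{where } R=\sup_{\Pi_\psi\setminus\Pi_C}J_r. \tag{1}$$

## 3 THE METHOD UNDER STUDY: ARROW

**Known dynamics.** ARROW computes $\Gamma$ and accepts $\psi$ if $\Gamma\le0$. Otherwise, when the suprema defining $\Gamma$ are attained, it returns a policy attaining the largest one.

**The log.** The unknown dynamics consist of finitely many *rows* $P_z$, $z\in\mathcal Z$, each a distribution on $m_z$ outcomes. A pair $(s,a)$ draws an outcome from row $z(s,a)$, and a known map turns it into the next state. Write $\mathrm{supp}(s,a)$ for the image of this map.

The log contains $n\ge1$ independent outcomes $Y_i\sim P_{z_i}$. The indices $z_i$ are fixed, and $N_z=nw_z$ of them equal $z$. The empirical rows $\widehat P_z$ define dynamics $\widehat P$. For $\delta_{\rm dec}\in(0,1)$, set

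$$\alpha_z=\min\Big\{2,\sqrt{2\ln\big(2^{m_z}|\mathcal Z|/\delta_{\rm dec}\big)/N_z}\Big\},\qquad \alpha(s,a)=\alpha_{z(s,a)}. \tag{2}$$

An unobserved row has an arbitrary $\widehat P_z$ and $\alpha_z=2$. A pair with known dynamics may use $\widehat P=P$ and $\alpha=0$.

**Flows.** Regard dynamics $Q$ as a matrix with rows indexed by $S\times A$ and columns by $S$. For $x\in\mathbb R^{S\times A}$, write $\bar x(s)=\sum_a x(s,a)$. A *$Q$-flow* is a vector $x\ge0$ with

$$\bar x=(1-\gamma)\mu_0+\gamma\,xQ. \tag{3}$$

**The robust-dual test.** Let $\operatorname{span}(f)=\max f-\min f$ and $B_f(y)=\frac{\gamma\operatorname{span}(f)}{2(1-\gamma)}\,\alpha\cdot y$. The test first computes

$$\underline V=\max\{r\cdot y-B_r(y):\ y\text{ is a }\widehat P\text{-flow},\ \ c_\psi\cdot y+B_{c_\psi}(y)\le d\}, \tag{4}$$

taking $\underline V=0$ if no $y$ qualifies. For each $\phi\in C\setminus\{\psi\}$, it then computes the infimum $\overline W_\phi$ of

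$$(1-\gamma)\mu_0\cdot h+\lambda d-\nu(\underline V-\varepsilon) \tag{5}$$

over $h\in\mathbb R^S$, $\lambda,\nu\ge0$ and $\tau\in\mathbb R^{S\times A}$ satisfying, at every $(s,a)$,

$$c_\phi\le\lambda c_\psi-\nu r+h(s)-\gamma\big(\widehat Ph+\tfrac12\alpha\tau\big),\qquad \tau\ge\operatorname{span}\big(h|_{\mathrm{supp}(s,a)}\big). \tag{6}$$

It certifies $\psi$ if every $\overline W_\phi\le d$.

## 4 THEORETICAL GUARANTEES

Both statements are due to the ARROW paper. Our proofs are in Appendix B.

### 4.1 SUFFICIENCY

**Theorem 4.1** (Sufficiency radius). *Let $\Pi$ be any policy class and $\psi$ a feasible reading.*

(a) Threshold. *The reading $\psi$ is $\varepsilon$-sufficient for $C$ when $\varepsilon<\varepsilon^\star$, and is not when $\varepsilon>\varepsilon^\star$. For $\varepsilon=\varepsilon^\star<\infty$, it is sufficient if and only if $R$ is not attained.*

(b) Exact test. *Sufficiency is equivalent to $\Gamma\le0$. If $\Gamma>0$, a counterexample exists. If in addition the suprema defining $\Gamma$ are attained, ARROW returns one of maximal competing cost.*

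(c) No loss. *Suppose $\psi\in C$ is $\varepsilon$-sufficient, and either $\varepsilon>0$ or $V_\psi$ is attained. Then $V_\psi=V_C$ and $F^\varepsilon_\psi=F^\varepsilon_C$.*

### 4.2 OFFLINE CERTIFICATION

Let $\mathcal Q$ be the set of dynamics under which the margin in (1) is positive. The *decision-information radius* is

$$I^\star=\inf_{Q\in\mathcal Q}I(Q),\qquad I(Q)=\sum_{z:\,w_z>0}w_z\,\mathrm{KL}(P_z\|Q_z),$$

with $\inf\emptyset=\infty$.

**Theorem 4.2** (Offline certification). *Let $\Pi$ consist of the stationary randomized policies.*

(a) Soundness. *With probability at least $1-\delta_{\rm dec}$, all feasible readings that the robust-dual test certifies are $\varepsilon$-sufficient for $C$.*

(b) Information lower bound. *Let $\psi$ be feasible and $0<\delta<1/2$. Suppose a possibly randomized procedure certifies $\psi$ with probability at least $1-\delta$ under $P$, and at most $\delta$ under each $Q\in\mathcal Q$. Then*

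$$nI^\star\ \ge\ \mathrm{kl}(1-\delta,\delta)=(1-2\delta)\ln\frac{1-\delta}{\delta}.$$

**Interpretation.** Theorem 4.1 concerns only the ordering of returns and costs, so its proof also applies to finite horizons. Theorem 4.2(a) holds because the penalties in (4) and (6) pay for the probability mass that $\widehat P$ sends to the wrong states. Theorem 4.2(b) holds because a reliable verdict supports a bet against $\mathcal Q$, whose expected logarithmic gain cannot exceed the information in the log.

## 5 CONCLUSION

ARROW's main guarantees follow from a set identity, a tail bound for random signs, the flow equation and $\ln u\le u-1$. Neither the test nor its constants need to change.

**Limitations.** We simplify proofs and claim no better rates. We do not revisit the ARROW paper's results on clarification and deployment, or the supplementary completeness bounds in its appendix.

## A POSITIONING RELATIVE TO PRIOR WORK

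Table 1 lists the steps that become simpler.

Table 1: Ingredients of the two proofs.

| Claim | ARROW paper | This paper |
|---|---|---|
| Theorem 4.1 | Seven separate steps, two with approximating policies | One set identity and one chain of inclusions |
| $\underline V\le V_\psi$ in Theorem 4.2(a) | Flow–policy correspondence, value functions in two models, Bellman equations, a matrix inverse, a range bound on values | One triangle inequality between two flows |
| Theorem 4.2(b) | Data processing, monotonicity of kl in both arguments, chain rule | The logarithm of a product, and $\ln u\le u-1$ |

**What we retain.** The last step of soundness, averaging (6) against a true flow, is the ARROW paper's weak-duality computation. The confidence event is also the same. That paper cites Weissman et al. (2003) for it, and we include the standard derivation by the method of Hoeffding (1963). Besançon et al. (2019) earlier studied a feasibility radius and dual certificates for near-optimal solution sets in bilevel optimization.

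**Comparing two models.** The closest precedent for our flow estimate is Fan & Ramadge (2021), who compare occupancy measures by contraction. Ng et al. (2001) prove a similar weighted perturbation bound for PageRank, and Abbasi-Yadkori et al. (2019) extract policies from approximately feasible flows. We apply contraction directly to a feasible point of (4), so we never need to show that this point is an occupancy measure. Lobel & Parr (2024) also avoid the Bellman recursion, by induction on the overlap of state distributions. Their bound uses a uniform error radius, whereas (4) requires flow-weighted radii.

**Lower bounds.** Garivier et al. (2019) simplified change-of-measure arguments by reducing them to data processing and the chain rule. We use instead the elementary direction of the variational formula of Donsker & Varadhan (1975), known for e-values as weak duality (Ramdas & Wang, 2024), and prove the needed instance in place. Our payoff takes as its values the two thresholds of the sequential test of Wald (1945). Fixing these values in advance removes the need for a monotonicity argument.

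## B THEORY AND PROOFS

### B.1 THEOREM 4.1: THE SUFFICIENCY RADIUS

*Proof.* Let $T=\{\pi\in\Pi:J_r(\pi)\ge V_\psi-\varepsilon\}$ and $F=F^\varepsilon_\psi=T\cap\Pi_\psi$. Sufficiency says that the following set is empty:

$$F\setminus\Pi_C\ =\ T\cap(\Pi_\psi\setminus\Pi_C)\ =\bigcup_{\phi\in C\setminus\{\psi\}}\{\pi\in F:J_{c_\phi}(\pi)>d\}.$$

(a) The middle set is empty exactly when all returns on $\Pi_\psi\setminus\Pi_C$ lie strictly below $V_\psi-\varepsilon$. Their supremum is $R=V_\psi-\varepsilon^\star$. So the condition holds for $\varepsilon<\varepsilon^\star$, fails for $\varepsilon>\varepsilon^\star$, and at equality says that $R$ is not attained.

(b) The union is empty exactly when $\Gamma\le0$. When $\Gamma>0$, a maximizer returned by ARROW lies in $F$ and has competing cost $d+\Gamma$, so it belongs to the union.

(c) Either hypothesis makes $F$ nonempty. Its members have higher return than the rest of $\Pi_\psi$, so $\sup_FJ_r=V_\psi$. Taking suprema along $F\subseteq\Pi_C\subseteq\Pi_\psi$ gives $V_C=V_\psi$. Intersecting the same chain with $T$ then gives $F\subseteq F^\varepsilon_C\subseteq F$. □

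### B.2 THEOREM 4.2(a): SOUNDNESS

All norms are $L_1$. For probability vectors $p,q$ on a finite set and a function $f$ on that set, subtracting the midpoint of the range of $f$ gives

$$|(p-q)\cdot f|\le\tfrac12\operatorname{span}(f)\,\|p-q\|. \tag{7}$$

Summing (3) over states shows that every flow is a probability vector. The true *occupancy* of a policy $\pi$,

$$x(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,a_t=a),$$

satisfies $J_f(\pi)=f\cdot x$. Splitting off the term $t=0$ shows that it is a $P$-flow.

*Proof.* **The rows are accurate.** Fix a row with $\alpha_z<2$, since the others are automatically within their radii. For $\sigma\in\{\pm1\}^{m_z}$ and $Y\sim P_z$, let $K(\theta)=\ln\mathbb E\,e^{\theta(\sigma(Y)-\sigma\cdot P_z)}$. Then $K(0)=K'(0)=0$. Also $K''\le1$, because it is the variance of a sign under an exponentially reweighted law. Hence $K(\theta)\le\theta^2/2$, and Markov's inequality gives

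$$\Pr\big[\sigma\cdot(\widehat P_z-P_z)>\alpha_z\big]\le e^{N_z(K(\alpha_z)-\alpha_z^2)}\le e^{-N_z\alpha_z^2/2}=\frac{\delta_{\rm dec}}{2^{m_z}|\mathcal Z|}.$$

Sum over $\sigma$ and $z$, and use $\|v\|=\max_\sigma\sigma\cdot v$. Mapping outcomes to states cannot increase distances, so with probability at least $1-\delta_{\rm dec}$,

$$\|P(\cdot\mid s,a)-\widehat P(\cdot\mid s,a)\|\le\alpha(s,a)\quad\text{for all }(s,a). \tag{8}$$

Assume (8), which does not depend on the reading, and let $\psi$ be any feasible reading.

**The value $\underline V$ is at most $V_\psi$.** If (4) is infeasible, this follows from $r\ge0$. Otherwise take a maximizer $y$ and factor it as $y(s,a)=\bar y(s)\pi(a\mid s)$, choosing $\pi(\cdot\mid s)$ arbitrarily where $\bar y(s)=0$. The true occupancy of $\pi$ factors in the same way, $x(s,a)=\bar x(s)\pi(a\mid s)$. Therefore

$$
\begin{aligned}
\|x-y\|&=\|\bar x-\bar y\| &&\text{[common factor }\pi\text{]}\\
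&=\gamma\,\|(x-y)P+y(P-\widehat P)\| &&\text{[subtract the flow equations]}\\
&\le\gamma\,\|x-y\|+\gamma\,\alpha\cdot y &&\text{[rows of }P\text{ have norm 1; (8)]}.
\end{aligned}
$$

Thus $\|x-y\|\le\frac{\gamma}{1-\gamma}\,\alpha\cdot y$, and (7) gives $|J_f(\pi)-f\cdot y|\le B_f(y)$ for every $f$. Taking $f=c_\psi$ shows $\pi\in\Pi_\psi$. Taking $f=r$ then shows $\underline V\le J_r(\pi)\le V_\psi$.

**Acceptable policies are safe.** Now let $x$ be the true occupancy of any policy in $F^\varepsilon_\psi$. Then $c_\psi\cdot x\le d$ and, by the previous step, $r\cdot x\ge\underline V-\varepsilon$. Let $(h,\lambda,\nu,\tau)$ satisfy (6). Applying (7) on $\mathrm{supp}(s,a)$ and using (8) gives $Ph\le\widehat Ph+\frac12\alpha\tau$ at every pair. Hence

$$
\begin{aligned}
c_\phi\cdot x&\le\lambda\,c_\psi\cdot x-\nu\,r\cdot x+(\bar x-\gamma\,xP)\cdot h &&\text{[average (6) against }x\text{]}\\
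&\le\lambda d-\nu(\underline V-\varepsilon)+(1-\gamma)\mu_0\cdot h &&\text{[}\lambda,\nu\ge0\text{; (3)]}.
\end{aligned}
$$

The last line is (5), so $c_\phi\cdot x\le\overline W_\phi$. If $\psi$ is certified, this is at most $d$ for every competitor $\phi$, and the policy lies in $\Pi_C$. □

### B.3 THEOREM 4.2(b): THE INFORMATION LOWER BOUND

*Proof.* Put $k=(1-\delta)/\delta>1$. Let $G=k$ if the procedure certifies $\psi$, and $G=1/k$ otherwise. For every $Q\in\mathcal Q$, the two error guarantees give

$$\mathbb E_QG\le\delta k+(1-\delta)/k=1,\qquad \mathbb E_P\ln G\ge(1-2\delta)\ln k.$$

It suffices to consider $Q$ with $I(Q)<\infty$. The likelihood ratio $L=\prod_iQ_{z_i}(Y_i)/P_{z_i}(Y_i)$ is then positive $P$-almost surely, and $\mathbb E_P\ln L=-nI(Q)$. Given the log, the law of $G$ does not depend on the dynamics, so summing over the logs possible under $P$ gives $\mathbb E_P[GL]\le\mathbb E_QG\le1$. By $\ln u\le u-1$,

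$$(1-2\delta)\ln k-nI(Q)\ \le\ \mathbb E_P\ln(GL)\ \le\ \mathbb E_P[GL]-1\ \le\ 0.$$

Take the infimum over $Q\in\mathcal Q$. □

### B.4 TWO VARIANTS

The theorems are now proved. The appendix of the ARROW paper also records two variants, which the same arguments cover.

**Logs sampled along a path.** Suppose each $z_i$ is chosen from the past by a possibly randomized rule that does not depend on the dynamics, and $Y_i$ has conditional law $P_{z_i}$. As in that paper, put $w_z=\mathbb E_PN_z/n$ and replace $\delta_{\rm dec}$ by $\delta_{\rm dec}/n$ in (2).

Fix $z$, $\sigma$ and a count $j\in\{1,\dots,n\}$ whose radius $\theta$ is below 2. Successive conditioning and $K(\theta)\le\theta^2/2$ give

$$\mathbb E\exp\sum_{i:\,z_i=z}\Big(\theta\big(\sigma(Y_i)-\sigma\cdot P_z\big)-\theta^2/2\Big)\le1.$$

When $N_z=j$ and $\sigma\cdot(\widehat P_z-P_z)>\theta$, the exponent exceeds $j\theta^2/2$. This event therefore has probability at most $e^{-j\theta^2/2}=\delta_{\rm dec}/(n2^{m_z}|\mathcal Z|)$. Summing over $z$, $\sigma$ and $j$ recovers (8), and with it part (a). Part (b) is unchanged: the row-selection probabilities cancel from the likelihood ratio, and conditioning on each $z_i$ gives $\mathbb E_P\ln L=-nI(Q)$.

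**A tightened budget.** Replace $d$ by $d-\eta$ in (4) and (5). Appendix B.2 then bounds the competing costs of all policies acceptable at budget $d-\eta$ by $\overline W_\phi$. The unchanged test $\overline W_\phi\le d$ makes them safe at budget $d$.
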